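# Thin elastic plates with connected sections: the three dimensional optimization problem and the plane stress assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize compliance plus a multiple of the volume among linearly elastic bodies lying between two measurable graphs, in a layer whose thickness tends to zero. This problem was left open by Bouchitté, Fragalà and Seppecher. We determine its limit through a cell formula, for every Hooke law and every balanced load of finite energy. For isotropic materials with Poisson ratio $\nu$, we then compare the limit with the optimized Kirchhoff-Love model.

For symmetric plates in bending, the two agree and are explicit if only two thicknesses are allowed. The same holds for a full range of thicknesses under an inequality which reads $\nu\le 1/3$ when holes are allowed. The proof rests on a Hashin-Shtrikman type bound valid for every ratio between period and thickness.

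In three other cases the three dimensional optimum is strictly better, and plane stress fails. For symmetric plates with all thicknesses allowed, this happens under suitable combined loads whenever $\nu\ne0$. Under suitable pure twisting loads, it happens for plates with one flat face when $\nu>1/4$, and for arbitrary connected sections when $\nu\ge0.48$.

## 1 Introduction

A plate which is cast, milled or pressed usually meets each vertical line in a single segment. When no such restriction is imposed, Bouchitté, Fragalà and Seppecher [7] showed that the stiffest thin structure is asymptotically a sandwich, governed by a convex plane stress problem. At the end of their paper they asked what the limit becomes if the sections must be connected. They expected thickness oscillations to prevent plane stress, so that the answer would differ from the optimum of a plate model. Here we find the limit and test this expectation, which turns out to be right for some classes of plates and loads and wrong for others.

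**Background on plates of variable thickness.** The classical approach optimizes the thickness within the Kirchhoff-Love model. Cheng and Olhoff [11] observed that minimizing sequences develop finer and finer ribs. The relaxation was studied in [5, 6, 20], mainly for thicknesses depending on one variable. For two admissible thicknesses it was computed by Gibiansky and Cherkaev [15]; see also [12, 19].

The difficulty with this approach is that the model assumes a slowly varying thickness, while its minimizing sequences oscillate rapidly. Kohn and Vogelius [17] derived from three dimensional elasticity three different plate models, according to whether the period of the ribs is longer than, comparable to, or shorter than the thickness (see also [10]). This raises the question of which scale an optimal plate should use [17, 18].

**Setting of the problem.** Let $D\subset\mathbb R^2$ be a bounded connected Lipschitz open set, $I=(-1/2,1/2)$ and $Q=D\times I$. The strain potential $j$ is a positive definite quadratic form on $\mathbb R^{3\times3}_{\rm sym}$. The load $F$ is a continuous linear form on $H^1(Q;\mathbb R^3)$. It is balanced, that is, it vanishes on rigid displacements.

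Fix a family $\mathcal S$ of closed subintervals of $\overline I$ which contains $\overline I$. A *design* is a set
$$\omega=\{(x',x_3):\ h^-(x')<x_3<h^+(x')\},\qquad h^\pm\text{ measurable},\quad [h^-,h^+]\in\mathcal S\ \text{ a.e.}$$
Intervals reduced to a point represent holes. The main examples are:

- $\mathcal S_{\rm con}$, the family of all intervals, which is the case proposed in [7];
- $\mathcal S_{\rm flat}$, the intervals with $h^+=1/2$, for plates ribbed on one side;
- $\mathcal S_H=\{[-h/2,h/2]:h\in H\}$, where $1\in H\subset[0,1]$, for symmetric plates.

We rescale the layer of thickness $\delta$ to $Q$ as in [7, Section 2.1]. The strain $e(u)$ becomes $e^\delta(u)$, with entries $e_{\alpha\beta}(u)$, $\delta^{-1}e_{\alpha3}(u)$ and $\delta^{-2}e_{33}(u)$, where $\alpha,\beta\in\{1,2\}$. For a fixed $k>0$ we consider the infimum over designs
$$\phi^\delta:=\inf_\omega\Big\{\sup_{u\in H^1(Q;\mathbb R^3)}\Big[\langle F,u\rangle-\int_\omega j(e^\delta(u))\Big]+k|\omega|\Big\}.\tag{1.1}$$
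If the dimension is reduced before optimizing, one gets instead
$$\phi^0:=\inf_\omega\Big\{\sup_{u\in H^1_{KL}}\Big[\langle F,u\rangle-\int_\omega \overline j(e_{\alpha\beta}(u))\Big]+k|\omega|\Big\}.\tag{1.2}$$
Here $\overline j$ is the plane stress energy, obtained by minimizing $j$ over the entries $i3$. The space $H^1_{KL}$ consists of the fields with $e_{i3}(u)=0$, namely $u=(v'-x_3\nabla v_3,v_3)$ with $v'\in H^1(D;\mathbb R^2)$ and $v_3\in H^2(D)$. The questions are to identify $\phi:=\lim_{\delta\to0^+}\phi^\delta$ and to decide whether $\phi=\phi^0$.

**Previous contributions on the problem.** The three scales were compared in [17, III] for a single family of parallel ribs. We know of no sharp comparison covering arbitrary patterns. Cell formulae for heterogeneous thin films and for their optimal design were obtained in [9, 13], in the membrane regime. The method of [7] relies on a convex lower bound which is attained by horizontal layers, and connected sections do not allow such layers to be superposed with voids between them.

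**Synopsis of the results and comments.** Theorem 2.3 holds for all $j$, $F$ and $\mathcal S$ as above. It states that
$$\phi=\min\int_DW(N,M)\,dx',\qquad \phi^0=\min\int_DW_0(N,M)\,dx',$$
where the membrane force $N$ and the bending moment $M$ are in equilibrium with $F$. The densities satisfy $W\le W_0$. They are given by cell formulae, and the formula for $W$ includes a minimization over the ratio between thickness and period.

The other two theorems concern isotropic materials.

Theorem 3.2 treats symmetric plates under bending loads, with least thickness $a\in[0,1)$. It assumes that $H=\{a,1\}$, or that $3(1+\nu)(1+a+a^2)\le4+2a$. Then $\phi=\phi^0$, and the density is explicit. Thus the ribbed plates of [15] cannot be improved by any admissible symmetric pattern, at any scale.

Theorem 4.1 gives edge loads for which $\phi<\phi^0$:

| sections | load | Poisson ratio |
|---|---|---|
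| $\mathcal S_{\rm con}$ | pure twisting | $0.48\le\nu<1/2$ |
| $\mathcal S_{\rm flat}$ | pure twisting | $1/4<\nu<1/2$ |
| $\mathcal S_{[0,1]}$ | bending and membrane shear | every $\nu\neq0$ |

In these cases the vertical stress $\sigma_{33}$ does not tend to zero along any minimizing sequence. The gain comes from closely spaced vertical walls, some in tension and some in compression, which restrain each other's Poisson contraction. When $\nu=0$ one always has $\phi=\phi^0$. So for $\mathcal S_{[0,1]}$, optimization and dimension reduction commute for all loads if and only if $\nu=0$. The first two ranges in the table are not claimed to be optimal.

**Outline of the paper.** Section 2 identifies the limit problem. Section 3 deals with symmetric plates in bending. Section 4 proves the failure of plane stress. Section 5 contains an explicit example and the questions which remain open.

## 2 The limit compliance problem

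For $\sigma\in\mathbb R^{3\times3}_{\rm sym}$, let $\sigma'$ be its upper $2\times2$ block. We call $\sigma$ *planar* if $\sigma_{i3}=0$ for all $i$, and then identify it with $\sigma'$. The $L^2$ norm is written $\|\cdot\|$. We set $Y=(0,1)^2$, and $U$ denotes a bounded connected Lipschitz open subset of $\mathbb R^2$.

### 2.1 Stress formulation and cell formulae

We treat (1.1) and (1.2) together. For $\delta>0$ set
$$V_\delta(U)=H^1(U\times I;\mathbb R^3),\qquad X_\delta(U)=L^2(U\times I;\mathbb R^{3\times3}_{\rm sym}).$$
Let $V_0(U)$ be the subspace of Kirchhoff-Love fields, $X_0(U)$ the subspace of planar fields, and $e^0=e$.

A *pair* over $U$ consists of a design $\omega\subset U\times I$ and a field $\sigma\in X_\delta(U)$ vanishing a.e. outside $\omega$. Its cost is
$$J(\omega,\sigma):=\int_{U\times I}j^*(\sigma)+k|\omega|,$$
where $j^*$ is the Fenchel conjugate of $j$. We say that $\sigma$ *carries* $F$ if $\int_Q\sigma\cdot e^\delta(u)=\langle F,u\rangle$ for all $u\in V_\delta(D)$. The conjugate of $\overline j$ is the restriction of $j^*$ to planar matrices. So the principle of complementary energy (see [7, Section 4]) gives
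$$\phi^\delta=\inf\{J(\omega,\sigma):\ \sigma\text{ carries }F\}\qquad\text{for all }\delta\ge0.\tag{2.1}$$

Let $Z_\delta(U)$ be the orthogonal complement of $e^\delta(V_\delta(U))$ in $X_\delta(U)$. Thus
$$\operatorname{dist}(s,Z_\delta(U))=\sup\Big\{\int s\cdot e^\delta(u):\ u\in V_\delta(U),\ \|e^\delta(u)\|\le1\Big\}.\tag{2.2}$$
We call $s$ *equilibrated in $U$* if $\int s\cdot e^\delta(u)=0$ for those $u\in V_\delta(U)$ which vanish near $\partial U\times I$.

The *moments* of a stress $\sigma$, and the planar stress associated with $m=(N,M)$, are
$$\mathrm m(\sigma):=\Big(\int_I\sigma'\,dx_3,\int_Ix_3\sigma'\,dx_3\Big),\qquad Lm:=N+12x_3M .$$
The moments in equilibrium with $F$ form the set
$$\mathcal E_F:=\Big\{m\in L^2\big(D;(\mathbb R^{2\times2}_{\rm sym})^2\big):\ \int_QLm\cdot e(u)=\langle F,u\rangle\ \ \forall u\in V_0(D)\Big\},$$
which is nonempty by Korn's inequality. We shall use the following elementary facts.

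- If $\sigma$ carries $F$, then $\mathrm m(\sigma)\in\mathcal E_F$.
- If $z\in Z_\delta(U)$, then $\int_U\mathrm m(z)=0$. Its extension by zero belongs to $Z_\delta$ of any larger domain.
- The dilation $\sigma\mapsto\sigma(x'/\varepsilon,x_3)$ turns the equilibrium equations with parameter $\delta$ into those with parameter $\varepsilon\delta$.

A *$\delta$-cell with mean $m$* is a pair over $Y$ such that $\int_Y\mathrm m(\sigma)=m$ and $\int\sigma\cdot e^\delta(u)=0$ for all $Y$-periodic $u\in V_\delta(Y)$. For $\delta>0$ it describes a periodic plate whose thickness is $\delta$ times its period. We define
$$W(m):=\inf\{J(\omega,\sigma):\ (\omega,\sigma)\text{ is a }\delta\text{-cell with mean }m\text{ for some }\delta>0\},\tag{2.3}$$
$$W_0(m):=\inf\{J(\omega,\sigma):\ (\omega,\sigma)\text{ is a }0\text{-cell with mean }m\}.\tag{2.4}$$
The solid cell $(Y\times I,Lm)$ shows that both are at most $k+C|m|^2$.

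### 2.2 Two correction lemmas

Correcting a stress field normally puts stress into the void. The first lemma shows that a small correction can be carried by vertical walls of small volume, which keep the sections admissible. The iteration follows Alberti's Lusin theorem for gradients [1]. Much sharper results on stresses carried by small sets, without the restriction to vertical walls, are due to Arroyo-Rabasa [3].

**Lemma 2.1** *There is a constant $C$, depending only on $j$, with the following property. Let $\delta\ge0$ and $\eta\in(0,1)$, let $(\omega,\sigma)$ be a pair over $U$, and let $f\in X_\delta(U)$. Then there is a pair $(\tilde\omega,\tilde\sigma)$ with $\tilde\sigma\in\sigma+f+Z_\delta(U)$ and*
$$J(\tilde\omega,\tilde\sigma)\le(1+\eta)J(\omega,\sigma)+k\eta|U|+C\eta^{-2}\|f\|^2.$$

PROOF. *Step 1.* We show that for every $\varepsilon>0$ there are $B\subset U$ and $g\in X_\delta(U)$, vanishing outside $B\times I$, such that
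$$|B|\le\eta|U|,\qquad\|g\|\le C\eta^{-1/2}\|f\|,\qquad\operatorname{dist}(f-g,Z_\delta(U))\le\varepsilon .$$
By density we may assume that $f$ is smooth and compactly supported in $U\times I$.

Let $n_1=e_1$, $n_2=e_2$, $n_3=e_1+e_2$. Set $f_3=-f_{12}\,(e_1-e_2)\otimes(e_1-e_2)$. Let $f_2$ contain the entries $11$ and $13$ of $f-f_3$, and let $f_1$ contain its entries $22$, $23$ and $33$. Then $f=f_1+f_2+f_3$ and $f_in_i=0$, and the $f_i$ are planar if $f$ is.

Let $\chi$ be the $1$-periodic function equal to $4/\eta$ on $(0,\eta/4)$ and to $0$ on $(\eta/4,1)$. Put
$$g_l=\sum_i\chi(l\,n_i\cdot x')f_i .$$
The first two requirements hold for large $l$. Let $\operatorname{div}^\delta$ be the formal adjoint of $-e^\delta$. Since $f_in_i=0$, no derivative falls on $\chi$ when we integrate by parts:
$$\int(g_l-f)\cdot e^\delta(u)=-\sum_i\int\big(\chi(l\,n_i\cdot x')-1\big)\operatorname{div}^\delta f_i\cdot u .$$
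By Rellich's theorem this tends to zero as $l\to\infty$, uniformly on bounded subsets of $H^1$. Korn's inequality and (2.2) give the third requirement.

*Step 2.* Start from $f^0=f$ and apply Step 1 to $f^i$, with $2^{-i-1}\eta$ in place of $\eta$. We obtain $B_i$, $g^i$ and $f^{i+1}$ such that
$$f^i-g^i-f^{i+1}\in Z_\delta(U),\qquad \|f^{i+1}\|\le2^{-i-1}\|f\|.$$
The series $g=\sum_i g^i$ converges, with $\|g\|\le C\eta^{-1/2}\|f\|$ and $f-g\in Z_\delta(U)$. The set $B=\bigcup_iB_i$ has area at most $\eta|U|$.

Take $\tilde\omega=\omega\cup(B\times I)$ and $\tilde\sigma=\sigma+g$. The estimate follows from $j^*(\sigma+g)\le(1+\eta)j^*(\sigma)+2\eta^{-1}j^*(g)$. □

In the rest of this section, $(\delta_n)$ is either a sequence in $(0,1]$ tending to zero, or identically zero.

**Lemma 2.2** *(i) If $m\in\mathcal E_F$, there are fields $\sigma^0_n\in X_{\delta_n}(D)$ which carry $F$ and converge to $Lm$ strongly in $L^2$.*

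*(ii) Let $A$ be an open square and $\varphi\in C_c^\infty(A)$. Let $s_n\in X_{\delta_n}(A)$ be bounded and equilibrated in $A$, with $\mathrm m(s_n)\rightharpoonup0$. Then $\operatorname{dist}(\varphi s_n,Z_{\delta_n}(A))\to0$.*

PROOF. Consider any $u_n\in V_{\delta_n}$ with $\|e^{\delta_n}(u_n)\|\le1$. By Korn's inequality, after subtracting rigid displacements and extracting a subsequence, $u_n$ converges weakly in $H^1$ to some $u\in V_0$.

(i) The form $\Lambda(u)=\langle F,u\rangle-\int_Q Lm\cdot e(u)$ vanishes on $V_0$, so $\Lambda(u_n)\to0$. Hence its norm relative to $\|e^{\delta_n}(\cdot)\|$ tends to zero. By the Riesz theorem, $\Lambda=\int r_n\cdot e^{\delta_n}(\cdot)$ on $V_{\delta_n}$ with $r_n\to0$. Since $Lm$ is planar, $\sigma_n^0=Lm+r_n$ carries $F$.

(ii) By (2.2) it is enough to show that $\int\varphi s_n\cdot e^{\delta_n}(u_n)\to0$. Write $u_n=(u_n',u_{n,3})$ and set
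$$w_n=6\int_I\big(\tfrac14-x_3^2\big)u_{n,3}\,dx_3,\qquad\tilde u_n=\varphi u_n-(x_3w_n\nabla\varphi,0).$$
Then $\tilde u_n\in V_{\delta_n}(A)$, and it vanishes near $\partial A\times I$. Let $b_n=e^{\delta_n}(\tilde u_n)-\varphi e^{\delta_n}(u_n)$. With $\odot$ denoting the symmetrized tensor product,
$$b_n'=\nabla\varphi\odot(u_n'-x_3\nabla w_n)-x_3w_n\nabla^2\varphi .$$
If $\delta_n=0$, then $b_n$ is planar. Otherwise its entry $33$ vanishes, and its entries $\alpha3$ are $(2\delta_n)^{-1}(u_{n,3}-w_n)\partial_\alpha\varphi$. These are $O(\delta_n)$ in $L^2$, because $\|\partial_3u_{n,3}\|\le\delta_n^2$.

Using $\partial_\alpha u_{n,3}=2e_{\alpha3}(u_n)-\partial_3u_{n,\alpha}$ and integrating by parts in $x_3$, we find
$$\nabla w_n=-12\int_Ix_3u_n'\,dx_3+O(\delta_n)\quad\text{in }L^2 .$$
By Rellich's theorem, $b_n$ therefore converges strongly to a field $b$. Since $u\in V_0$, this field is planar and affine in $x_3$. Testing the equilibrium of $s_n$ with $\tilde u_n$ gives
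$$\int\varphi s_n\cdot e^{\delta_n}(u_n)=-\int s_n\cdot b_n=-\int s_n\cdot b+o(1).$$
The last integral depends on $s_n$ only through $\mathrm m(s_n)$, so it tends to zero. □

### 2.3 Main results

**Theorem 2.3 (convergence for connected sections)** *For every $j$, $F$, $\mathcal S$ and $k$ as in Section 1, the functions $W$ and $W_0$ are continuous, and*
$$\phi:=\lim_{\delta\to0^+}\phi^\delta=\min_{m\in\mathcal E_F}\int_DW(m)\,dx',\qquad\phi^0=\min_{m\in\mathcal E_F}\int_DW_0(m)\,dx'.$$
*If $\sigma^\delta$ carries $F$ and $J(\omega^\delta,\sigma^\delta)=\phi^\delta+o(1)$, then $\mathrm m(\sigma^\delta)$ is bounded in $L^2$ as $\delta\to0^+$, and its weak cluster points solve the first minimum problem.*

PROOF. The scheme of cutting off and projecting is that of [14]. Write $\mathcal W=W$ if $\delta_n>0$, and $\mathcal W=W_0$ if $\delta_n\equiv0$.

*Step 1: continuity and approximation.* Lemma 2.1, applied to a cell with mean $m$ and to $f=L(\tilde m-m)$, gives
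$$\mathcal W(\tilde m)\le(1+\eta)\mathcal W(m)+k\eta+C\eta^{-2}|\tilde m-m|^2 .$$
So $\mathcal W$ is continuous, and it has at most quadratic growth.

Now let $m$ be an $L^2$ field on $D$ and $\eta\in(0,1)$. We can choose finitely many disjoint open squares $A_i\subset D$, constants $m_i$ and functions $\varphi_i\in C_c^\infty(A_i;[0,1])$ as follows. With $\hat m=\sum m_i\mathbb 1_{A_i}$ and $\varphi=\sum\varphi_i$,
$$\Big|D\setminus\bigcup A_i\Big|\le\eta,\qquad\Big|\int_D\mathcal W(m)-\sum|A_i|\mathcal W(m_i)\Big|\le\eta,\qquad\|m-\varphi\hat m\|^2+\|\hat m-\varphi m\|^2\le\eta^3.\tag{2.5}$$

*Step 2: upper bound.* Let $m\in\mathcal E_F$. For each $i$, take a $\delta^i$-cell with mean $m_i$ and cost at most $\mathcal W(m_i)+\eta$. Repeat it over $A_i$ with period $\delta_n/\delta^i$, or with period $1/n$ if $\delta_n\equiv0$. This gives pairs $(\omega_{i,n},\sigma_{i,n})$, and Lemma 2.2 (ii) applies to $\sigma_{i,n}-Lm_i$. Hence
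$$\sigma_n:=\sum_i\varphi_i\sigma_{i,n}=L(\varphi\hat m)+z_n+o(1),\qquad z_n\in Z_{\delta_n}(D).$$
Let $\omega_n$ coincide with $\omega_{i,n}$ over $A_i$ and be solid elsewhere. With $\sigma_n^0$ from Lemma 2.2 (i), set $f_n=\sigma_n^0+z_n-\sigma_n$. Then $f_n\to L(m-\varphi\hat m)$.

Lemma 2.1, applied to $(\omega_n,\sigma_n)$ and $f_n$, produces a pair whose stress carries $F$. By (2.1) and (2.5),
$$\limsup_n\phi^{\delta_n}\le(1+\eta)\Big(\sum_i|A_i|(\mathcal W(m_i)+\eta)+k\eta\Big)+k\eta|D|+C\eta .$$
Letting $\eta\to0$ gives $\limsup_n\phi^{\delta_n}\le\int_D\mathcal W(m)$.

*Step 3: lower bound.* Let $(\omega_n,\sigma_n)$ be pairs of bounded cost such that $\sigma_n$ carries $F$ and $\mathrm m(\sigma_n)\rightharpoonup m$. Then $m\in\mathcal E_F$. Take $\sigma^0_n$ from Lemma 2.2 (i). By Lemma 2.2 (ii),
$$\varphi_i(\sigma_n-\sigma_n^0)=z_{i,n}+o(1),\qquad z_{i,n}\in Z_{\delta_n}(A_i).$$
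Apply Lemma 2.1 over $A_i$ to the pair $(\omega_n,\varphi_i\sigma_n)$ and to
$$f=Lm_i+z_{i,n}-\varphi_i\sigma_n=L(m_i-\varphi_im)+o(1).$$
The resulting stress lies in $Lm_i+Z_{\delta_n}(A_i)$. After dilation it gives a cell with mean $m_i$, so the cost over $A_i$ is at least $|A_i|\mathcal W(m_i)$. Summing over $i$,
$$\sum_i|A_i|\mathcal W(m_i)\le(1+\eta)\liminf_nJ(\omega_n,\sigma_n)+k\eta|D|+C\eta .$$
Thus $\int_D\mathcal W(m)\le\liminf_nJ(\omega_n,\sigma_n)$.

By Step 2, almost optimal pairs have bounded cost, hence bounded stresses. Applying Step 3 to their subsequences proves all the assertions. □

For a constant $m$, let $F_m$ be the edge load defined by $\langle F_m,u\rangle=\int_QLm\cdot e(u)$.

**Corollary 2.4** *(i) For $F=F_m$ one has $\phi=|D|W(m)$ and $\phi^0=|D|W_0(m)$.*

*(ii) One has $W\le W_0$. Equality holds if $j^*(\sigma)\ge j^*(\sigma')$ for every matrix $\sigma$.*

*(iii) If $S\in\mathbb R^{2\times2}_{\rm sym}$ and $Sn\cdot n=0$ for some unit vector $n$, then $t\mapsto W_0(0,M+tS)$ is convex.*

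PROOF. (i) On a square $A$, a pair carrying $F_m$ dilates to a cell with mean $m$. Its cost is therefore at least $|A|\mathcal W(m)$. By Theorem 2.3, the constant field $m$ minimizes $\int_A\mathcal W$ over $\mathcal E_{F_m}$. The same then holds on $D$, as one sees by extending competitors by $m$ to a square containing $D$.

(ii) Let $(\omega,\sigma)$ be a pair with planar stress. For a.e. $x'$, the section at $x'$ and the profile $\sigma(x',\cdot)$, extended as constants over $Y$, form a $\delta$-cell for every $\delta$. Hence $\int_DW(\mathrm m(\sigma))\le J(\omega,\sigma)$. This gives $\phi\le\phi^0$ for all loads, and $W\le W_0$ follows from (i). For the second assertion, note that $(\omega,\sigma')$ is a $0$-cell whenever $(\omega,\sigma)$ is a $\delta$-cell.

(iii) Let $\chi$ be a periodic function with two values and zero mean, and let $m_l=(0,\chi(l\,n\cdot x')S)$. Since $Sn\cdot n=0$, the field $Lm_l$ is equilibrated in $Y$ for $\delta=0$. For $\varphi\in C_c^\infty(Y;[0,1])$, Lemma 2.2 (ii) gives $z_l\in Z_0(Y)$ with $\mathrm m(z_l)-\varphi m_l\to0$ in $L^2$. By (i),
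$$W_0(m)\le\int_YW_0(m+\mathrm m(z_l))=\int_YW_0(m+\varphi m_l)+o(1).$$
Let $l\to\infty$ and then $\varphi\to1$. □

## 3 Symmetric plates in bending

From now on the material is isotropic, with Young modulus $1$:
$$j^*(\sigma)=\frac{1+\nu}2|\sigma|^2-\frac\nu2(\operatorname{tr}\sigma)^2,\qquad-1<\nu<\frac12 .$$
By Corollary 2.4 (ii), $W=W_0$ if $\nu=0$.

Let $q$ be the restriction of $j^*$ to planar matrices, and $q(\cdot,\cdot)$ the symmetric bilinear form with $q(\tau,\tau)=q(\tau)$. In any orthonormal basis $(n,t)$ of the plane,
$$q(\tau)=\tfrac12(\tau_{tt}-\nu\tau_{nn})^2+(1+\nu)\tau_{nt}^2+\tfrac{1-\nu^2}2\tau_{nn}^2 .\tag{3.1}$$
Let $\tau_*$ be the number of least modulus in $\{\tau n\cdot n:|n|=1\}$, and set $c(\tau)=\frac{1-\nu^2}{2}\tau_*^2$.

We follow the Fourier form of the Hashin-Shtrikman method (see [2]). The obstacle is the term $-\nu\sigma_{33}\operatorname{tr}\sigma'$ in $j^*$, which can push the three dimensional energy below the plane stress energy. The next lemma controls it for every $\delta$. It does so by adding a multiple of $p\,\sigma_{33}$, which will vanish when $p$ is supported in the void.

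**Lemma 3.1** *Let $\delta>0$, and let $\sigma$ be the stress of a $\delta$-cell with mean $(N,M)$. Let $\tau$ be a planar matrix and $p\in L^2(Y\times I)$. Set $P=\int_Ix_3p\,dx_3$ and $\overline P=\int_YP$. Then*
$$\int_{Y\times I}\big[j^*(\sigma+p\tau)+\nu(1+\nu)\tau_*\,p\,\sigma_{33}\big]\ \ge\ 12\,q(M+\overline P\tau)+12\,c(\tau)\int_Y(P-\overline P)^2 .$$

PROOF. Expand in Fourier series on $Y$. The left hand side is a sum of contributions $E_\xi$, with $\xi\in2\pi\mathbb Z^2$. Extended by zero outside $I$, the coefficients of $\sigma$ satisfy
$$i\delta\,\hat\sigma\,(\xi,0)+\partial_3(\hat\sigma e_3)=0\quad\text{on }\mathbb R .$$
For $\xi=0$ this shows that $\hat\sigma$ is planar. The Cauchy-Schwarz inequality in $x_3$ then gives $E_0\ge12\,q(M+\overline P\tau)$.

It remains to prove that $E_\xi\ge12\,c(\tau)|\hat P|^2$ for $\xi\ne0$. This is clear if $\tau_*=0$. Otherwise we replace $(p,\tau)$ by $(\tau_*p,\tau/\tau_*)$ and assume $\tau_*=1$. With $n=\xi/|\xi|$ we then have $\lambda:=\tau_{nn}\ge1$.

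Put $z=\hat\sigma_{33}$, $b=\hat\sigma_{n3}$ and $\zeta=\delta|\xi|$. The equilibrium equations give
$$z\in H_0^2(I),\qquad b=i\zeta^{-1}\partial_3z,\qquad\hat\sigma_{nn}=-\zeta^{-2}\partial_3^2z .$$
Let $\langle\cdot,\cdot\rangle$ be the real scalar product of $L^2(I;\mathbb C)$. Integration by parts gives $\langle\hat\sigma_{nn},z\rangle=\|b\|^2$ and $\int_Ix_3\hat\sigma_{nn}=0$. So $d:=\hat\sigma_{nn}+\lambda\hat p$ satisfies
$$\lambda\langle\hat p,z\rangle=\langle d,z\rangle-\|b\|^2,\qquad\|d\|^2\ge12\lambda^2|\hat P|^2.\tag{3.2}$$
Minimize $j^*$ over the entries $tt$, $nt$ and $t3$, and then use the first relation in (3.2):
$$\begin{aligned}\frac{2E_\xi}{1+\nu}&\ge(1-\nu)\big(\|d\|^2+\|z\|^2\big)-2\nu\langle d,z\rangle+2\|b\|^2+2\nu\langle\hat p,z\rangle\\&=(1-\nu)\big(\|d\|^2+\|z\|^2\big)-2\nu\big(1-\lambda^{-1}\big)\langle d,z\rangle+2\big(1-\nu\lambda^{-1}\big)\|b\|^2 .\end{aligned}$$
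The last term is nonnegative, and $|\nu|\le1-\nu$. Minimizing over $z$ therefore gives
$$\frac{2E_\xi}{1+\nu}\ge(1-\nu)\big(1-(1-\lambda^{-1})^2\big)\|d\|^2\ge(1-\nu)\lambda^{-2}\|d\|^2 .$$
The second relation in (3.2) concludes the proof. □

Fix $a\in[0,1)$ and put $r=a^3/(1-a^3)$. Let $M_1,M_2$ be the eigenvalues of $M$, with $|M_1|\ge|M_2|$. For $\theta\in[0,1]$ define
$$R(\theta,M):=\begin{cases}\dfrac{q(M)}{r+\theta}&\text{if }\det M\le0,\\[2ex]\dfrac{(M_1-\nu M_2)^2}{2(r+\theta)}+\dfrac{(1-\nu^2)M_2^2}{2r}&\text{if }\det M>0\text{ and }\theta(1-\nu)|M_2|<r(|M_1|-|M_2|),\\[2ex]\dfrac{(1-\nu)(\operatorname{tr}M)^2}{4r+2\theta(1-\nu)}&\text{otherwise.}\end{cases}$$
When $r=\theta=0$, we set $R=0$ if $M=0$ and $R=+\infty$ otherwise. Finally, let
$$G(\theta,M):=q(M)+(1-\theta)R(\theta,M),\qquad\Psi(M):=\inf_{0\le\theta\le1}\big\{12\,G(\theta,M)+k\big(a+(1-a)\theta\big)\big\}.$$
The function $G$ is the optimal energy of two-phase Kirchhoff plates found in [15]. The new point is that it also bounds three dimensional plates.

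We call $F$ a *bending load* if it vanishes on the displacements $(v'(x'),0)$.

**Theorem 3.2 (optimality of Kirchhoff ribs among all scales)** *Let $j$ be isotropic and $\mathcal S=\mathcal S_H$, with $\{a,1\}\subset H\subset[a,1]$. Assume that*
$$H=\{a,1\}\qquad\text{or}\qquad3(1+\nu)(1+a+a^2)\le4+2a.\tag{3.3}$$

*(i) For every $\delta>0$, a $\delta$-cell with mean $(N,M)$ and volume $a+(1-a)\theta$ satisfies*
$$\int_{Y\times I}j^*(\sigma)\ge12\,G(\theta,M).$$

*(ii) One has $W(0,M)=W_0(0,M)=\Psi(M)$. For every bending load,*
$$\phi=\phi^0=\min\Big\{\int_D\Psi(M)\,dx':\ (0,M)\in\mathcal E_F\Big\}.$$

PROOF. When $r=\theta=0$ the cell is empty and there is nothing to prove about it. So we assume $r+\theta>0$.

*Step 1: choice of $\tau$.* For a planar $\tau$ and an orthonormal basis $(n,t)$, put $\tau^n=\tau-\tau_{nn}(n\otimes n+\nu\,t\otimes t)$. Then $\tau^nn\cdot n=0$. By (3.1),
$$q(\tau^n)=q(\tau^n,\tau)=q(\tau)-c(\tau)\qquad\text{whenever }\tau_{nn}=\tau_* .\tag{3.4}$$
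We claim that there are $\tau$, unit vectors $n_1,n_2$ with $\tau n_i\cdot n_i=\tau_*$, and weights $\mu_1,\mu_2\ge0$ with sum $1$, such that
$$M=r\tau+\theta(\mu_1\tau^{n_1}+\mu_2\tau^{n_2}),\qquad R(\theta,M)=q(M,\tau).\tag{3.5}$$

In the first case of the definition of $R$, take $\tau=M/(r+\theta)$ and a single direction $n$ with $Mn\cdot n=0$. In the other two cases we may assume $M=\operatorname{diag}(M_1,M_2)$ with $M_1\ge M_2>0$.

In the second case, take the single direction $e_2$ and $\tau=\operatorname{diag}(\tau_1,\tau_2)$, where
$$\tau_2=M_2/r,\qquad \tau_1-\nu\tau_2=(M_1-\nu M_2)/(r+\theta).$$
The inequality defining this case says that $\tau_1>\tau_2$.

In the third case, take $\tau=s\,\mathrm{Id}$ with $s=\operatorname{tr}M/(2r+\theta(1-\nu))$. The numbers $M_i-rs$ are nonnegative and have sum $\theta(1-\nu)s$. We take $n_1=e_2$, $n_2=e_1$, and weights such that $M_i-rs=\mu_i\theta(1-\nu)s$.

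In each case (3.5) follows from (3.1) by substitution. Writing $q=q(\tau)$ and $c=c(\tau)$, we deduce from (3.4) and (3.5) that
$$R(\theta,M)=q(M,\tau)=rq+\theta(q-c).\tag{3.6}$$

*Step 2: proof of (i).* Let $h$ be the thickness of the cell. Set $p=0$ in $\omega$, and
$$p=\frac{12x_3}{(1-a)(1+h+h^2)}\quad\text{outside }\omega .$$
Then $P=(1-h)/(1-a)$ and $\overline P=1-\theta$. Moreover $\int_Ip^2\,dx_3=12P^2/(1-h^3)$ where $h<1$.

Since $p\sigma=0$, the left hand side in Lemma 3.1 equals $\int j^*(\sigma)+q\int p^2$. Hence
$$\frac1{12}\int j^*(\sigma)\ge q(M+\overline P\tau)-c\overline P^2-\int_{\{h<1\}}\Big(\frac q{1-h^3}-c\Big)P^2 .\tag{3.7}$$
We claim that, where $h<1$,
$$\Big(\frac q{1-h^3}-c\Big)P\le\frac q{1-a^3}-c=(1+r)q-c .\tag{3.8}$$
This is an equality for $h=a$, which settles the case $H=\{a,1\}$. For $a<h<1$ it is equivalent to
$$c\le q\,\frac{1+a+h}{(1+a+a^2)(1+h+h^2)} .$$
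Now $q\ge(1-\nu)(\operatorname{tr}\tau/2)^2\ge(1-\nu)\tau_*^2$, so $c\le\frac{1+\nu}2q$. Also $\frac{1+a+h}{1+h+h^2}\ge\frac{2+a}3$, because
$$3(1+a+h)-(2+a)(1+h+h^2)=(1-h)\big(1+2a+(2+a)h\big).$$
So (3.8) follows from the inequality in (3.3).

Insert (3.8) into (3.7) and use (3.6):
$$\frac1{12}\int j^*(\sigma)\ge q(M)+(1-\theta)\big[2q(M,\tau)-rq-\theta(q-c)\big]=G(\theta,M).$$

*Step 3: proof of (ii).* We use the classical laminate of rank at most two. Uniform cells of thickness $1$ and $a$ give
$$W_0(0,K)\le12\,q(K)+k\quad\text{for all }K,\qquad W_0(0,r\tau)\le12\big(q(r\tau)+rq\big)+ka .$$
For $\theta<1$, put
$$\theta_1=\theta\mu_1,\qquad\theta_2=\frac{\theta\mu_2}{1-\theta_1},\qquad K=r\tau+\theta_1\tau^{n_1}.$$
Then $K$ is the average of $r\tau$ and $r\tau+\tau^{n_1}$ with weights $1-\theta_1$ and $\theta_1$. By (3.5), $M$ is the average of $K$ and $K+(1-\theta_1)\tau^{n_2}$ with weights $1-\theta_2$ and $\theta_2$. Note that $(1-\theta_1)(1-\theta_2)=1-\theta$.

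Apply Corollary 2.4 (iii) to both averages, together with (3.4) and the identity
$$(1-t)q(K)+tq(K+S)=q(K+tS)+t(1-t)q(S).$$
We obtain
$$W_0(0,M)\le12\big[q(M)+(1-\theta)\big(rq+\theta(q-c)\big)\big]+k\big(a+(1-a)\theta\big).$$
This also holds for $\theta=1$. By (3.6) it gives $W_0(0,M)\le\Psi(M)$.

On the other hand, (i) and Corollary 2.4 (ii) give $\Psi(M)\le W(N,M)\le W_0(N,M)$ for every $N$. For a bending load, $(N,M)\in\mathcal E_F$ implies $(0,M)\in\mathcal E_F$. The conclusion follows from Theorem 2.3. □

**Remark 3.3** For $H=[0,1]$, condition (3.3) reads $\nu\le1/3$, and
$$\Psi(M)=12\,q(M)+k-\big(\sqrt k-\rho(M)\big)_+^2,\qquad\rho(M)^2:=\max\big\{12\,q(M),\,6(\operatorname{tr}M)^2\big\}.$$
The same threshold $1/3$ appears in [4], where a cubic stiffness law is compared with the planar Hashin-Shtrikman bounds.

## 4 Failure of plane stress

Let $T=\operatorname{diag}(1,-1)$. The load $F_m$ with $m=(0,\mu T)$ is a pure twisting load, and in particular a bending load.

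**Theorem 4.1 (strict gain over the Kirchhoff-Love optimum)** *Let $j$ be isotropic and $k>0$. In each of the following cases there is an $m$ of the indicated form such that $W(m)<W_0(m)$:*

*(i) $\mathcal S=\mathcal S_{\rm con}$, $0.48\le\nu<1/2$, and $m=(0,\mu T)$;*

*(ii) $\mathcal S=\mathcal S_{\rm flat}$, $1/4<\nu<1/2$, and $m=(0,\mu T)$;*

*(iii) $\mathcal S=\mathcal S_{[0,1]}$, $\nu\ne0$, and $m=(\mu_1T,\mu_2\mathrm{Id})$.*

*For the load $F_m$ on any $D$ one then has $\phi<\phi^0$. Moreover, $\liminf_{\delta\to0^+}\|\sigma^\delta_{33}\|>0$ whenever $\sigma^\delta$ carries $F_m$ and $J(\omega^\delta,\sigma^\delta)=\phi^\delta+o(1)$.*

The upper bounds on $W$ come from cells whose period is much shorter than their thickness.

**Lemma 4.2** *Let $(\omega_l,\sigma_l)$ be pairs over $Y$ with $\int_Y\mathrm m(\sigma_l)=m$. Assume that the entries $13$ and $23$ of $\sigma_l$ vanish, that its entry $33$ has zero mean over $Y$ for a.e. $x_3$, and that $\operatorname{div}_{x'}\sigma_l'\to0$ in $L^2(I;H^{-1}_{\rm per}(Y))$. Then $W(m)\le\liminf_lJ(\omega_l,\sigma_l)$.*

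PROOF. By Korn's inequality on the torus, there are planar fields $r_l\to0$ in $L^2$, with zero mean over $Y$ at each height, such that $\operatorname{div}_{x'}(\sigma_l'+r_l)=0$.

Choose $\psi_l$ smooth, $Y$-periodic and compactly supported in $x_3\in I$, with $\|\Delta_{x'}\psi_l-(\sigma_l)_{33}\|\to0$. Define a field $s$ by
$$s'=\sigma_l'+r_l+\delta^{-2}\partial_3^2\psi_l\,\mathrm{Id},\qquad s_{\alpha3}=-\delta^{-1}\partial_\alpha\partial_3\psi_l,\qquad s_{33}=\Delta_{x'}\psi_l .$$
It satisfies the periodic equilibrium equations with parameter $\delta$, and its mean moments are $m$. If $\delta=\delta(l)$ is large enough, then $\|s-\sigma_l\|\to0$.

Lemma 2.1 with $f=s-\sigma_l$ yields a $\delta$-cell with mean $m$. Let $l\to\infty$ and then $\eta\to0$. □

We shall use twice a grid of thin walls, of the kind studied in [8]. Let $\chi_1$ and $\chi_2$ be the indicator functions of $\{0<x_2<w\}$ and $\{0<x_1<w\}$ in $Y$. For real numbers $p,s$, set
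$$\Sigma_w(p,s)=\frac{\chi_1}w\operatorname{diag}(p+s,0,\nu s)+\frac{\chi_2}w\operatorname{diag}(0,p-s,-\nu s).$$
Its planar part is divergence free and its mean is the planar matrix $p\,\mathrm{Id}+sT$. Its support has area at most $2w$, and
$$\int_Yj^*(\Sigma_w(p,s))=\frac{p^2+(1-\nu^2)s^2}w+O(p^2+s^2).\tag{4.1}$$

The lower bounds on $W_0$ use the translation method [15, 16].

**Lemma 4.3** *Let $(N,M)=\mathrm m(\sigma)$ be the moments of a $0$-cell with mean $(\overline N,\overline M)$. Then*
$$\int_Y\det N=\det\overline N,\qquad\int_Y\operatorname{cof}N\cdot M=\operatorname{cof}\overline N\cdot\overline M,\qquad\int_Y\det M\le\det\overline M .$$

PROOF. At a nonzero frequency with direction $n$, equilibrium gives $\hat Nn=0$ and $\hat M_{nn}=0$. The contributions of this frequency to the three integrals are therefore $0$, $0$ and $-|\hat M_{nt}|^2$. □

We write a planar matrix as
$$\sigma=p\,\mathrm{Id}+s_1T+s_2(e_1\otimes e_2+e_2\otimes e_1),$$
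so that
$$q(\sigma)=(1-\nu)p^2+(1+\nu)(s_1^2+s_2^2),\qquad\det\sigma=p^2-s_1^2-s_2^2 .$$

PROOF OF THEOREM 4.1. Replacing $(k,m)$ by $(t^2k,tm)$ multiplies $W$ and $W_0$ by $t^2$. So we may choose a convenient $k$ in each case.

**(i)** Take $m=(0,T/12)$ and $k=(1+\nu)\kappa/12$, with $\kappa=0.785$. The solid cell has stress $x_3T$ and cost $J_1=(1+\nu)(1+\kappa)/12$.

*Lower bound.* Consider a $0$-cell with mean $m$, and one of its sections, with length $\ell$ and centre $z$. We have $|z|\le(1-\ell)/2$ and $\frac{1+\nu}3\le1-\nu$. Since $(\int_Ip)^2\le\int_Ip^2$,
$$\int_Iq(\sigma)-\frac{1+\nu}3\det N\ge(1+\nu)\Big[\int_Is_1^2+\frac13\Big(\int_Is_1\Big)^2\Big].$$
Splitting $s_1$ into its mean on the section and a remainder, we see that the bracket is at least
$$2\int_Ix_3s_1-\frac{\ell^3}{12}-\frac{3\ell z^2}{3+\ell}.$$
Integrate over $Y$, using $\int_Y\det N=0$ and $\int_{Y\times I}x_3s_1=1/12$. This gives
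$$J\ge\frac{1+\nu}{12}\Big(2+\min_{0\le\ell\le1}\Big[\kappa\ell-\ell^3-\frac{9\ell(1-\ell)^2}{3+\ell}\Big]\Big).$$
The expression in square brackets equals
$$\kappa-1+\frac{1-\ell}{3+\ell}\big(\ell^3+13\ell^2-(5+\kappa)\ell+3(1-\kappa)\big).$$
It is at least $\kappa-1$, because $(5+\kappa)^2<33.5<156(1-\kappa)$. Hence $W_0(m)=J_1$.

*Upper bound.* We cut fine pockets into the lower face. Let $\chi$ be the $1$-periodic indicator function of $(0,1/2)$, and let $\varepsilon>0$ be small. Set
$$\Sigma^l=\begin{cases}\chi(lx_2)\operatorname{diag}(2,0,2\nu)&\text{if }0<x_1<\varepsilon,\\[1ex]\operatorname{diag}\big(1,-\frac1{1-\varepsilon},-\frac{\nu\varepsilon}{1-\varepsilon}\big)&\text{if }\varepsilon<x_1<1.\end{cases}$$
Its mean is $T$, it vanishes on a set of area $\varepsilon/2$, and
$$\int_Yj^*(\Sigma^l)=1+\nu+\varepsilon(1-\nu^2)+O(\varepsilon^2).$$
The divergence of its planar part is $\partial_1\big[(2\chi(lx_2)-1)\mathbb 1_{(0,\varepsilon)}(x_1)\big]e_1$. This tends to zero in $H^{-1}_{\rm per}$ by dominated convergence in the Fourier series, since only frequencies with $|\xi_2|\ge2\pi l$ occur.

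Take $\sigma_l=x_3\Sigma^l$ for $x_3<1/4$, and $\sigma_l=x_3T$ for $x_3>1/4$. Take the section $[1/4,1/2]$ where $\Sigma^l=0$, and $\overline I$ elsewhere. Since $\int_{-1/2}^{1/4}x_3^2\,dx_3=3/64$, Lemma 4.2 gives
$$W(m)\le J_1+\frac{(1+\nu)\varepsilon}{32}\Big(\frac32(1-\nu)-\kappa\Big)+O(\varepsilon^2).$$
For $\nu\ge0.48$ we have $\frac32(1-\nu)\le0.78<\kappa$. So $W(m)<J_1$.

**(ii)** Take $k=1+\nu$ and use the depth $z=1/2-x_3$, so that the sections are $\{0\le z\le\ell\}$. For $\gamma>0$, let $c_\gamma>3$ solve $c^2/3-c=\gamma$, and set $g_\gamma(z)=c_\gamma z-1$. Then $\int_0^1g_\gamma^2=1+\gamma$, and $c_\gamma$ increases with $\gamma$.

Choose $\gamma=1/2$ if $\nu\le1/3$, and $\gamma=1/3$ otherwise. In both cases
$$\beta:=1-2\nu<\gamma\le\frac{1-\nu}{1+\nu}.\tag{4.2}$$

*Lower bound.* Write $c=c_\gamma$, $g=g_\gamma$, $\bar g=c/2-1$ and $d=c^2/12$. Note that $d<1$ and $\bar g^2+d=1+\gamma$. For $s\in L^2(0,1)$ put
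$$\mathcal B(s)=2\gamma y\int_0^1gs-\gamma(1+\gamma)y^2,\qquad\text{where }y=\frac1{\bar g}\int_0^1s .$$
Maximizing over $y$ and using the Cauchy-Schwarz inequality gives $\mathcal B(s)\le\gamma\int s^2$. We claim that
$$\int s^2+\mathcal B(s)+\ell-2\int gs\ge0\qquad\text{if }s=0\text{ outside }(0,\ell).\tag{4.3}$$
We may assume $\ell>0$, and we put $\Gamma=\bar g\,(c\ell/2-1)$. For fixed $y$, the minimum of the left hand side is
$$\frac{\bar g^2y^2}\ell-2(1-\gamma y)y\Gamma-(1-\gamma y)^2d\ell^3-\gamma(1+\gamma)y^2+\ell=:A_2y^2+2A_1y+A_0 .$$
Here $A_0=\ell(1-d\ell^2)>0$, and
$$\begin{aligned}A_0A_2-A_1^2&=\big(\bar g^2-\gamma(1+\gamma)\ell\big)(1-d\ell^2)+2\gamma\Gamma\ell-\gamma^2d\ell^4-\Gamma^2\\&=\ell(1-\ell)\big[\Lambda-d\gamma\ell(1-\gamma\ell)\big],\end{aligned}$$
where $\Lambda=c\bar g^2-\gamma(1+\gamma+2\bar g)$. For $\gamma=1/2$ one finds $\Lambda=(1+\sqrt{15})/16$, and for $\gamma=1/3$ one finds $\Lambda=2/9+\sqrt{13}/12$. Both exceed $1/4$, while $d\gamma\ell(1-\gamma\ell)\le1/4$. This proves (4.3). Applied to large multiples of $s$, it also gives $\int s^2+\mathcal B(s)\ge0$.

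Now consider a $0$-cell with mean $(0,-\mu T)$, where $\mu>0$. The function $\mathcal B(s_1)+\mathcal B(s_2)-\mathcal B(p)$ is a linear combination of $\det N$ and $\operatorname{cof}N\cdot M$. By Lemma 4.3 its integral over $Y$ vanishes, so we may add $1+\nu$ times this integral to $J$.

The terms in $p$ are then nonnegative by (4.2), and so are the terms in $s_2$. Applying (4.3) to $s_1$, we get $J\ge2(1+\nu)\int_Y\int_0^1gs_1$. Therefore
$$W_0(0,-\mu T)\ge2(1+\nu)c_\gamma\mu.\tag{4.4}$$

*Upper bound.* We attach a grid to a thin sheet. For small $w$, set
$$s(z)=-1\ \text{ on }(0,t),\qquad s(z)=\frac{2w\,g_\beta(z)}{1+\beta}\ \text{ on }(t,1).$$
Since $\int_0^1g_\beta>0$, we can choose $t>0$ with $\int_0^1s=0$, and then $t=O(w)$.

Take the stress $-T$ for $z<t$, and $\Sigma_w(0,s(z))$ for $z>t$. The sections are full on the grid and have length $t$ elsewhere. The mean moments are $(0,-\mu T)$, where
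$$c_\beta\mu=\int_0^1g_\beta s=t+2w+O(w^2).$$
By (4.1) and the relation $1+\beta=2(1-\nu)$, the cost is at most $2(1+\nu)(t+2w)+O(w^2)$. Lemma 4.2, applied to a constant sequence, gives
$$W(0,-\mu T)\le2(1+\nu)c_\beta\mu+O(\mu^2).$$
Since $c_\beta<c_\gamma$, this is smaller than the right hand side of (4.4) for small $w$.

**(iii)** Take $k=1$, $\lambda\in(0,1)$ and a small $\varepsilon>0$. Define $\mu_1,\mu_2>0$ by $2\mu_1^2=\lambda\varepsilon^2$ and $24\mu_2^2=(1-\lambda)\varepsilon^2$.

*Upper bound.* Use a grid of full height with stress $\Sigma_w(12\mu_2x_3,\mu_1)$, where $2w=\varepsilon\sqrt{1-\lambda\nu^2}$. By (4.1) and Lemma 4.2,
$$W(m)\le2\varepsilon\sqrt{1-\lambda\nu^2}+O(\varepsilon^2).$$

*Lower bound.* Set
$$f_1(h)=\frac2{1+\nu+(1-\nu)h},\qquad f_2(h)=\frac{2h^2}{1-\nu+(1+\nu)h^3},\qquad K=\max_{[0,1]}\big(\lambda f_1+(1-\lambda)f_2\big).$$
For a $0$-cell with mean $m$, let $s_N=(N_{11}-N_{22})/2$ and $p_M=\operatorname{tr}M/2$. The function $X=\sqrt{2\lambda}\,s_N+\sqrt{24(1-\lambda)}\,p_M$ has mean $\varepsilon$.

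On a section of thickness $h>0$ we have $\int_Iq(\sigma)\ge q(N)/h+12\,q(M)/h^3$. Dropping nonnegative terms and using the Cauchy-Schwarz inequality, we get
$$\int_Iq(\sigma)-(1-\nu)\det N+12(1+\nu)\det M+h\ \ge\ \frac{2s_N^2}{hf_1}+\frac{24p_M^2}{hf_2}+h\ \ge\ \frac{X^2}{hK}+h\ \ge\ \frac{2X}{\sqrt K}.$$
Where $h=0$, the first and last members vanish. By Lemma 4.3,
$$W_0(m)\ge2\varepsilon/\sqrt K-O(\varepsilon^2).$$
It remains to find $\lambda$ such that $(1-\lambda\nu^2)K<1$.

If $\nu<1/3$, the identity
$$1-f_2(h)=(1-h)\,\frac{(1-\nu)(1+h)-(1+\nu)h^2}{1-\nu+(1+\nu)h^3}$$
shows that $1-f_2\ge c\,(1-h)$ on $[0,1]$ for some $c>0$. Also $f_1-1\le C(1-h)$. So $K=1$ for small $\lambda$, which suffices since $\nu\ne0$.

If $\nu\ge1/3$, take $\lambda=1/2$, so that $1-\lambda\nu^2\le17/18$. By monotonicity in $\nu$,
$$f_1+f_2\le\frac3{2+h}+\frac{4h^2}{1+3h^3}<\frac{36}{17}.$$
After clearing denominators, the last inequality amounts to the positivity on $[0,1]$ of
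$$21+36h-136h^2-5h^3+108h^4=\tfrac98(4h-3)^2(6h^2+9h+2)+\tfrac18(6-9h+42h^2)+5h^2(1-h).$$
Hence $K<18/17$, and (iii) is proved.

**The last assertions.** The inequality $\phi<\phi^0$ follows from Corollary 2.4 (i). If $\sigma^\delta$ carries $F_m$, then its planar part carries $F_m$ for the parameter $0$. Since $j^*(\sigma)\ge q(\sigma')-\nu\sigma_{33}\operatorname{tr}\sigma'$, we obtain
$$\phi^0\le J(\omega^\delta,\sigma^\delta)+\nu\int_Q\sigma_{33}^\delta\operatorname{tr}(\sigma^\delta)' .$$
The stresses are bounded in $L^2$, and the first term on the right tends to $\phi<\phi^0$. So $\|\sigma^\delta_{33}\|$ stays away from zero. □

## 5 An explicit example and some open questions

Let us see what replaces the sandwich of [7] in cylindrical bending. Take an isotropic material, $\mathcal S=\mathcal S_{\rm con}$ and $m=(0,\mu\,e_1\otimes e_1)$ with $\mu>0$.

For $\kappa>0$, apply the Fenchel inequality on $\omega$ with the strain $\kappa x_3\operatorname{diag}(1,-\nu,-\nu)$. In any cell, $\sigma_{33}$ has zero mean at each height. Therefore
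$$W(m)\ge\kappa\mu-\max_{S\in\mathcal S_{\rm con}}\int_S\Big(\frac{\kappa^2x_3^2}2-k\Big)dx_3.\tag{5.1}$$
Put $z=\sqrt{2k}/\kappa$. If $1/4\le z\le1/2$, the maximum is attained by $[z,1/2]$ and by its mirror image. If $z\le1/4$, it is attained by $\overline I$.

Arrange maximizing sections in stripes parallel to $e_1$, with mirror images in equal proportions, and give them the stress $\kappa x_3\,e_1\otimes e_1$. This is a $\delta$-cell for every $\delta\ge0$, with zero mean membrane force. For its own value of $\mu$, its cost equals the right hand side of (5.1). By varying $\kappa$, and the proportion of solid stripes when $z=1/4$, we reach every $\mu>0$.

So $W(m)=W_0(m)$, and both equal the maximum over $\kappa$ of the right hand side of (5.1). For $\mu\le7\sqrt{2k}/48$, this optimal cell consists of strips lying alternately along the top and bottom faces, like the flanges of a corrugated sheet. For larger moments, solid strips appear among them until the plate is full.

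Several questions remain open.

- For $\mathcal S_{\rm con}$ we have shown that $W=W_0$ when $\nu=0$, and that $W\ne W_0$ when $\nu\ge0.48$. We have not decided the other values of $\nu$, and we have no closed formula for $W$ at general $m$.
- For symmetric plates in bending, we do not know whether $\phi=\phi^0$ persists when (3.3) fails.
- We have treated a penalized volume and measurable profiles. The countably many walls of Lemma 2.1 are what allows an arbitrary load to be carried. With regular profiles, some assumption on the support of $F$ would be needed.
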